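# Long-Term Fairness without Demographics when Individuals Invest Rationally

Claude

*Autonomous unpublished manuscript*

## Abstract

When people invest in qualifications in response to a classifier, and the classifier is retrained on the result, different groups can settle at very different qualification rates. The usual remedies require knowing who belongs to which group. We show that individuals' responses can replace this knowledge. Using temporary, randomly assigned payments, an institution that never observes groups can nearly match the best rule in its class for every continuous objective that is averse to inequality between groups. The number of observations is linear in the VC dimension and independent of the number of groups. Every other continuous objective, including the institution's own long-run utility, requires exponentially many observations in the worst case. We also study which payments are necessary. A single initial lottery makes every feasible balanced outcome globally attracting. For cost distributions given by a power series, we give an exact condition under which that lottery suffices for the max-min optimum.

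## 1 Introduction

A model that screens applicants also shapes the next pool of applicants. Liu et al. (2020), building on Coate and Loury (1993), studied this loop when individuals invest according to how the current rule treats their group. In their examples with heterogeneous groups, stable equilibria favor one group, balanced equilibria are unstable, and retraining can cycle. Their remedies are a separate rule for each group and a subsidy for the disadvantaged group. Both use the protected attribute. They also assumed that every group's error rates are known exactly, and left the finite-sample problem open.

Institutions often cannot collect protected attributes, and may not know which division of the population matters. On a fixed dataset this is a real barrier. Nothing in the distribution of features and labels excludes the possibility that the people whom a rule misclassifies form a group. Existing methods therefore guard against all large subpopulations, or against a specified family of them. In general, neither approach competes with the best rule for the groups that are actually present.

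We show that the feedback loop removes this barrier. The people who decline to invest under a rule come disproportionately from the groups that it serves badly. The resulting change in the applicant pool shows how *every other rule* would treat those same groups. The institution can use this information to improve its rule without identifying any group.

Our main result, Theorem 4.1, determines how far this idea goes:

> A continuous objective can be optimized without group labels, from a number of observations polynomial in the VC dimension, if and only if averaging outcomes between groups never lowers it.

In the positive case linearly many observations suffice, and in the negative case exponentially many are needed. The max-min qualification rate and the best rule satisfying equalized odds can both be approached without demographic data. The institution's long-run utility falls in the negative case.

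**Interventions.** All payments go to individuals chosen uniformly at random, and they stop once the final rule is deployed. Table 1 summarizes what each kind of payment achieves.

| Payments | Cost distributions | Result |
|---|---|---|
| None | Uniform | Inducing investment can take exponentially many observations (Proposition 5.1) |
| One initial lottery | Unknown, Lipschitz, group-specific | Global convergence to any feasible balanced rate (Theorem 3.1) |
| One initial lottery | Known, common, $\sum_j c_jx^j$ | Max-min is attainable exactly when $\sum_{c_j\ne0}1/j=\infty$ (Theorem 5.2) |
| Random subsidies | Unknown, common, regular | Exactly the inequality-averse objectives of groups' incentives are tractable (Theorem 4.1) |
| Random bonuses | Unknown, group-specific | The same for objectives of groups' error rates (Theorem 4.1) |

*Table 1: What an institution can achieve without group labels.*

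**Related work.** Our results connect long-term fairness, fairness without demographics (Hashimoto et al., 2018), and optimization from revealed preferences (Roth et al., 2016). Section 6 compares them with this work and credits the techniques we use.

## 2 A Dynamic Model of Group-Blind Decision Making

We keep the individuals of Liu et al. (2020) and restrict what the institution knows.

### 2.1 Notation

There is a finite set $\mathcal A$ of groups, with proportions $n_a$. An individual of group $a$ with qualification $Y=y\in\{0,1\}$ has features $X\sim P_y^a$ on a space $\mathcal X$. We write $P(f)=\int f\,dP$.

An *assessment rule* $f:\mathcal X\to[0,1]$ gives the probability of acceptance. Define
$$\mathrm{TPR}_a(f)=P_1^a(f),\qquad \mathrm{FPR}_a(f)=P_0^a(f),\qquad \beta_a(f)=\mathrm{TPR}_a(f)-\mathrm{FPR}_a(f).$$
The institution has a class $\Theta$ of $\{0,1\}$-valued rules with VC dimension at most $d$, where $d\ge1$, satisfying the usual measurability conditions. Its convex hull $\mathcal F$ is the set of randomized choices among these rules. We do not assume realizability.

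### 2.2 Model Description

**Individual's rational response.** Acceptance pays a known reward $w\in(0,1]$. Becoming qualified costs $C\sim G_a$, where $G_a$ is a continuous CDF on $\mathbb R$ with $G_a(0)=0$ and $G_a(1)=1$. An individual invests when the expected gain exceeds the cost. The *qualification rate* of group $a$ under $f$ is thus
$$\pi_a(f)=G_a(w\beta_a(f)).$$

Before investing, an individual may be offered extra payments $v(y,\hat y)\ge0$ that depend on their qualification $y$ and assessment $\hat y$. They then invest with probability $G_a(\iota_a)$, where
$$\begin{aligned}\iota_a={}&v(1,0)-v(0,0)+[w+v(1,1)-v(1,0)]\,\mathrm{TPR}_a(f)\\&-[w+v(0,1)-v(0,0)]\,\mathrm{FPR}_a(f).\end{aligned}\tag{1}$$
We call a general offer a *bonus*. A *subsidy* $\sigma\in[0,2]$ is the offer that pays $\sigma$ for investing, so that $\iota_a=w\beta_a(f)+\sigma$. Under the *full subsidy* $\sigma=2$, everyone invests.

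**Institution's information.** In each round the institution deploys a rule and samples individuals independently from a new cohort. It may make each of them an offer, and it then observes their $(X,Y)$. It never observes group membership, and it does not know $\mathcal A$, $n_a$ or $P_y^a$. Finally it selects $\hat f\in\mathcal F$, which stays in place without payments.

We call this a *blind policy*. It uses a *single lottery* if its only payments are full subsidies in the first round.

**Objectives.** The *outcome* $z_a(f)$ of a group is either $\beta_a(f)\in Z=[-1,1]$ or $(\mathrm{TPR}_a(f),\mathrm{FPR}_a(f))\in Z=[0,1]^2$. Let $\mu_f=\sum_an_a\delta_{z_a(f)}$ be the distribution of outcomes.

An *objective* is a weakly continuous real function $W$ of probability measures on $Z$. A policy is *$(\epsilon,\delta)$-optimal* if, on every population in the setting considered, with probability at least $1-\delta$,
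$$W(\mu_{\hat f})\ge\sup_{f\in\mathcal F}W(\mu_f)-\epsilon.$$
The benchmark is the value of the rule that a fully informed institution would choose from $\mathcal F$.

An objective is *inequality averse* if
$$W(\operatorname{law}B)\ge W(\operatorname{law}B')\quad\text{whenever }\mathbb E[B'\mid B]=B.$$
This is the Pigou–Dalton principle in the form of aversion to mean-preserving spreads (Atkinson, 1970). Examples include $\mu(u)$ for continuous concave $u$, the mean of the lowest decile of $\beta$, and any continuous function of the mean minus a variance penalty.

### 2.3 An Example

In college admissions, a subsidy is a voucher for a preparatory course, assigned by lottery. A bonus is a grant whose size depends on course completion and admission. A group is a set of students who judge their prospects by one another's experience. The college need not know how these sets are formed.

## 3 Stabilizing Balanced Outcomes

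We begin with a modification of retraining that uses a single lottery. In the first round the institution rejects everyone and gives full subsidies to some individuals. Any constant acceptance probability would serve equally well. The winners' features are drawn from $\bar P_1=\sum_an_aP_1^a$, and the others' from $\bar P_0=\sum_an_aP_0^a$.

The institution can therefore estimate
$$R_q=q\bar P_1+(1-q)\bar P_0,$$
the feature distribution it would see if every group had qualification rate $q$. Let $D_f$ be the feature distribution it actually sees under $f$. For every rule $\theta$,
$$R_q(\theta)-D_f(\theta)=\sum_an_a\big(q-\pi_a(f)\big)\beta_a(\theta).\tag{2}$$
The left side involves only unlabeled features. The right side rewards $\theta$ for encouraging the groups that are below the target.

Starting from any $f_0\in\mathcal F$, choose $\theta_t\in\Theta$ to maximize $R_q(\theta)-D_{f_t}(\theta)$ up to an error $\xi\ge0$, and set
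$$f_{t+1}=f_t+\frac{2}{t+2}(\theta_t-f_t).\tag{3}$$
By VC uniform convergence, samples of size $O((d+\log(T/\delta))/\xi^2)$ per round suffice for $T$ rounds, with probability $1-\delta$.

**Theorem 3.1 (Global convergence).** *Suppose each $G_a$ is $L$-Lipschitz. For each $q\in[0,1]$ there is a vector $\pi^q$, independent of $f_0$, such that for all $t\ge1$,*
$$\sum_an_a\big(\pi_a(f_t)-\pi_a^q\big)^2\le\frac{16L^2}{t+2}+2L\xi.$$
*If some rule in $\mathcal F$ gives every group the rate $q$, then $\pi_a^q=q$ for all $a$.*

The proof, in Appendix A, recognizes (2) as the derivative of a concave potential.

In the Gaussian example of Liu et al., ordinary retraining from an unbalanced state either favors one group or cycles. With Lipschitz $G$, and $q$ equal to the rate at their unstable balanced equilibrium, update (3) approaches that rate in both groups from every start. The update never needs the qualification of a rejected applicant.

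With common costs, the institution can also test whether a rule is balanced, given the overall rate $\bar\pi=\sum_an_a\pi_a(f)$.

**Proposition 3.2 (A blind audit).** *Suppose all groups share an $L$-Lipschitz $G$. Let $\mathrm{Var}=\sum_an_a(\pi_a(f)-\bar\pi)^2$. Then*
$$\mathrm{Var}/L\le D_f(f)-R_{\bar\pi}(f)\le\sqrt{\mathrm{Var}}.$$

*Proof.* By (2), the middle term is the covariance of $\pi_a(f)$ and $\beta_a(f)$. For the lower bound, average $(\pi_a-\pi_{a'})^2\le L(\pi_a-\pi_{a'})(\beta_a-\beta_{a'})$ over independent groups $a,a'$. The upper bound is Cauchy–Schwarz. ∎

## 4 Beyond Balance: Which Objectives Need Demographics?

Exact balance may be feasible only at a low qualification rate. We therefore turn to general objectives, in two settings.

- **Setting S (subsidies).** The outcome is $\beta_a$, and only subsidies are offered. All groups share an unknown $G$. Its density $g$ on $[0,1]$ is $L$-Lipschitz, with $g\le L$ and $g(1)\ge1/L$, for a known $L\ge1$.
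- **Setting B (bonuses).** The outcome is $(\mathrm{TPR}_a,\mathrm{FPR}_a)$, and bonuses are allowed. The $G_a$ are unknown and may differ arbitrarily.

Setting S includes uniform costs and truncated mixtures of normal distributions. Constants below may depend on $w$ and $L$.

**Theorem 4.1 (Characterization).** *In either setting, let $W$ be an objective.*

*(a) Suppose $W$ is inequality averse. For every $\epsilon>0$ there is $K=K(W,\epsilon)$ such that, for every $\Theta$ and $\delta$, some blind policy is $(\epsilon,\delta)$-optimal using at most $K$ rounds, individual payments of at most $K$, and*
$$K\big(d+\log(1/\delta)\big)$$
*observations. If $W(\mu)=\mu(u)$ with $u$ concave and $1$-Lipschitz, then $K=\mathrm{poly}(1/\epsilon)$. In that case $O(\epsilon^{-2})$ rounds and $O(\epsilon^{-2})$ weighted empirical risk minimizations over $\Theta$ suffice.*

*(b) Suppose $W$ is not inequality averse. There are $\epsilon,c>0$ and an integer $k$ with the following property. For all large $d$, there is a class of VC dimension at most $d$ on which every blind $(\epsilon,1/2)$-optimal policy with payments at most $\Lambda$ needs at least*
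$$\frac{c\,2^{d/2}}{1+\Lambda}$$
*observations. This holds even with $k$ groups and known uniform costs.*

Part (b) isolates the value of demographic data. With group labels, the lottery of Section 3 estimates each $n_a$, and estimates $z_a(\theta)$ uniformly in $\theta$ for all groups of non-negligible size. For fixed $k$ and $\epsilon$, every objective can then be optimized from $O(d)$ observations.

### 4.1 Measuring Unobserved Groups

Part (a) rests on the following extension of (2). It lets the institution weight groups by any Lipschitz function of their current outcomes.

**Lemma 4.2 (Measurement).** *In either setting, fix a rule $f$, an accuracy $\alpha\in(0,1)$, and a function $\varphi:Z\to\mathbb R$ whose sup norm and Lipschitz constant are at most $M$, where $M\ge1$. With probability $1-\delta$, a blind institution can estimate*
$$\sum_an_a\varphi(z_a(f)),\qquad\sum_an_a\varphi(z_a(f))\,\mathrm{TPR}_a(\theta),\qquad\sum_an_a\varphi(z_a(f))\,\mathrm{FPR}_a(\theta)$$
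*to within $\alpha$, simultaneously for all $\theta\in\Theta$. It uses two rounds, payments of at most $\mathrm{poly}(M/\alpha)$, and $\mathrm{poly}(M/\alpha)(d+\log(1/\delta))$ observations.*

Each offer selects investors with its own weighting of the groups, and a signed combination of these weightings approximates $\varphi$. The lemma then gives the value and gradient of every smooth additive objective.

A general inequality-averse objective need not be concave in $f$. To handle it, we optimize finitely many concave additive objectives. We show that mixtures of the resulting rules approximately dominate every rule in $\mathcal F$, for all concave additive objectives at once.

For part (b), we hide one rule that spreads outcomes among exponentially many that do not. The spread averages out in the data unless the institution deploys something correlated with that rule. Appendix B contains the proofs.

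### 4.2 Consequences for Fairness and Utility

**Corollary 4.3.** *For $\epsilon,\gamma\in(0,1)$, blind policies achieve each of the following with probability $1-\delta$, using $\mathrm{poly}(1/\epsilon,1/\gamma)(d+\log(1/\delta))$ observations.*

*(i) Max-min qualification. In Setting S, all but a $\gamma$ fraction of the population belongs to groups with*
$$\pi_a(\hat f)\ge\sup_{f\in\mathcal F}\min_{a'}\pi_{a'}(f)-\epsilon.$$
*In particular, this holds for every group with $n_a>\gamma$.*

*(ii) Optimal equalized odds. In Setting B, let $V:[0,1]^2\to\mathbb R$ be $1$-Lipschitz. Let $E$ be the set of points $z$ such that some rule in $\mathcal F$ gives every group outcome $z$, and suppose $E\ne\emptyset$. The policy finds $\hat f$ and $\hat z$ with*
$$\sum_an_a\|z_a(\hat f)-\hat z\|\le\epsilon,\qquad V(\hat z)\ge\sup_EV-\epsilon.$$

In contrast, consider the institution's long-run utility under uniform costs. It equals $\mu_f(u)$, where
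$$u(T,F)=p_{\mathrm{TP}}\,\pi T-c_{\mathrm{FP}}(1-\pi)F,\qquad\pi=w(T-F)_+,$$
and $p_{\mathrm{TP}},c_{\mathrm{FP}}>0$ are the gain per true positive and the loss per false positive. We have
$$u(\tfrac12,\tfrac12)=-\tfrac12c_{\mathrm{FP}}<\tfrac12(wp_{\mathrm{TP}}-c_{\mathrm{FP}})=\tfrac12\big(u(1,0)+u(0,1)\big).$$
So this objective is not inequality averse, and Theorem 4.1(b) applies to it.

## 5 How Much Subsidy Is Needed?

Near-realizability keeps investment high when the initial rate is not too extreme (Liu et al., 2020, Theorem 3.2). It does not let an institution start investment efficiently without payments.

**Proposition 5.1 (No payments).** *Fix $r\in(0,1)$ and uniform costs. For each $d$ there is a class of VC dimension at most $d$ and a family of single-group populations, each admitting a rule in the class with $\mathrm{TPR}=1$ and $\mathrm{FPR}=r$. On one of these populations, any given policy with no payments and $N$ observations has*
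$$\mathbb E\,\pi(\hat f)\le\frac{(N+1)2^{-d/2}}{2\sqrt r}.$$

After a single lottery, the institution can still vary incentives by rejecting a random fraction of applicants, that is, by deploying $sf$ for $s\in[0,1]$. Groups with negative $\beta_a(f)$ respond instead to $s(1-f)$. Whether these experiments can replace recurring subsidies depends on the cost distribution.

**Theorem 5.2 (A single lottery).** *Let the outcome be $\beta_a$. Suppose all groups share a known $G$ with $G(w)>0$, and $G(x)=\sum_{j\ge1}c_jx^j$ on $[0,w]$, with radius of convergence greater than $w$. The following are equivalent.*

1. *$\sum_{j:\,c_j\ne0}1/j=\infty$.*
2. *For every inequality-averse $W$ and $\epsilon>0$ there is $K$ such that, for every $\Theta$ and $\delta$, some single-lottery blind policy with $K$ rounds and $K(d+\log(1/\delta))$ observations is $(\epsilon,\delta)$-optimal.*
3. *For all $\epsilon,\gamma>0$ there is $K$ such that, for every $\Theta$ and $\delta$, a policy with those resources achieves the max-min guarantee of Corollary 4.3(i) with probability $1-\delta$.*

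Every truncated normal distribution satisfies condition 1. If its underlying mean is $m$ and variance is $s^2$, the Taylor coefficients $g_j$ of its density obey $(j+1)s^2g_{j+1}=mg_j-g_{j-1}$. Two consecutive zeros would force $g_0=0$, which is false. Uniform costs, and all polynomial CDFs, fail the condition. Both results of this section are proved in Appendix C.

## 6 Related Work

Our model of individuals is that of Coate and Loury (1993), with the heterogeneous features of Liu et al. (2020). Komiyama and Shimao (2018), Jung et al. (2020), Somerstep et al. (2024), and Penn and Patty (2026) study fairness criteria under endogenous behavior. These works take the groups as given. We ask what can be learned when the groups are unknown.

The closest work on unobserved groups is that of Hashimoto et al. (2018). They control disparity under user attrition by minimizing a distributionally robust upper bound on worst-group risk. Peet-Pare et al. (2022) and Xue and Sun (2024) develop robust methods for performative settings. Hashimoto et al. point out that their bound can be loose for classification losses. Under our behavioral assumptions, we approach the optimum for the actual groups.

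Kearns et al. (2018) and Hébert-Johnson et al. (2018) protect groups that belong to a specified class of functions of observed attributes. Globus-Harris et al. (2022) reward outsiders for submitting such groups. Our groups need not be functions of the features, and nobody describes them to the institution. Equalized odds is due to Hardt et al. (2016). Cousins (2021) studies learning of inequality-averse objectives from samples of each group.

Several techniques are borrowed. Roth et al. (2016) induce a target response by treating observed behavior as a gradient, and Theorem 3.1 applies this idea to an aggregate of hidden groups. Update (3) is the Frank–Wolfe method, analyzed as in Jaggi (2013). Lemma 4.2 uses offers as instrumental variables, in the spirit of Imbens and Rubin (1997) and Heckman and Vytlacil (2005). Randomized incentives also reveal private information in the selective trials of Chassang et al. (2012). The exponential lower bounds use a standard planted-coordinate argument.

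## 7 Discussion and Future Work

We have shown the following:

1. One lottery and unlabeled feedback make feasible balanced qualification rates globally attracting.
2. With random payments, inequality aversion characterizes the objectives that can be optimized from few observations without group labels.
3. For costs given by a power series, a Müntz condition determines whether one lottery can replace recurring payments.

These conclusions assume, as Liu et al. do, that individuals respond to their own group's true error rates within one round. They also assume that the institution commits to its final rule. Outside Theorem 3.1, the qualifications of sampled individuals must be verified. The lower bound in Theorem 4.1 concerns final rules in $\mathcal F$, although it allows arbitrary rules during experimentation.

We prove polynomial dependence on $1/\epsilon$ for concave Lipschitz additive objectives and for Corollary 4.3. We do not prove it for general objectives or for Theorem 5.2, and the constants in Setting S grow quickly with $L$. Optimal rates, delayed responses, and mistaken beliefs remain open.

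## A Proof of Theorem 3.1

We first record the standard Frank–Wolfe bound.

**Lemma A.1.** *Let $\Psi$ be bounded on $\mathcal F$. Suppose there are linear functionals $\ell_f$ such that, for all $f,f'\in\mathcal F$ and $s\in[0,1]$,*
$$\Psi(f')-\Psi(f)\le\ell_f(f'-f),\qquad\Psi(f+s(f'-f))-\Psi(f)\ge s\,\ell_f(f'-f)-\Gamma s^2/2.$$
*If $\theta_t$ maximizes $\ell_{f_t}$ over $\Theta$ to within $\xi$, then (3) gives $\sup\Psi-\Psi(f_t)\le2\Gamma/(t+2)+\xi$ for $t\ge1$.*

*Proof.* Put $e_t=\sup\Psi-\Psi(f_t)-\xi$. The first inequality gives $\ell_{f_t}(\theta_t-f_t)\ge e_t$. The second then gives
$$e_{t+1}\le\frac{t}{t+2}e_t+\frac{2\Gamma}{(t+2)^2}.$$
Thus $e_1\le\Gamma/2$. Induction finishes the proof, since $(t+1)/(t+2)^2\le1/(t+3)$. ∎

*Proof of Theorem 3.1.* Define
$$\psi_a(b)=\int_0^b(q-G_a(ws))\,ds,\qquad\Psi(f)=\sum_an_a\psi_a(\beta_a(f)).$$
Each $\psi_a$ is concave on $\mathbb R$ with an $L$-Lipschitz derivative. By (2), the derivative of $\Psi$ at $f$ is $R_q-D_f$. Since $|\beta_a(f')-\beta_a(f)|\le2$, Lemma A.1 applies with $\Gamma=4L$.

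Let $b^*$ maximize $\sum_an_a\psi_a(b_a)$ over the closure of the convex set $\{\beta(f):f\in\mathcal F\}$. Set $\pi_a^q=G_a(wb_a^*)$. Concavity and smoothness give
$$\psi_a(b)\le\psi_a(b_a^*)+\psi_a'(b_a^*)(b-b_a^*)-\frac{(\psi_a'(b)-\psi_a'(b_a^*))^2}{2L}.$$
Take $b=\beta_a(f_t)$ and average over groups. The linear term is nonpositive by optimality of $b^*$. Hence
$$\sum_an_a(\pi_a(f_t)-\pi_a^q)^2\le2L\big(\sup\Psi-\Psi(f_t)\big)\le\frac{16L^2}{t+2}+2L\xi.$$
If $\pi_a(f^*)=q$ for all $a$, every $\psi_a'$ vanishes at $\beta_a(f^*)$. We may then take $b^*=\beta(f^*)$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

For $p\in\mathbb R^{\mathcal A}$, let $S(p)$ be the collection of numbers
$$\sum_an_ap_a,\qquad\sum_an_ap_a\mathrm{TPR}_a(\theta),\qquad\sum_an_ap_a\mathrm{FPR}_a(\theta)\qquad(\theta\in\Theta).$$
It is linear in $p$, and each entry has absolute value at most $\max_a|p_a|$. A round in which everyone is rejected supplies samples from $\bar P_1$ and $\bar P_0$, as in Section 3. These estimate $S(\mathbf 1)$.

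Call a rule together with an offer a *trial*. If a trial induces investment rates $p$, then the three entries of $S(p)$ equal
$$\mathbb E[Y],\qquad\mathbb E[Y\theta(X)],\qquad\bar P_0(\theta)-\mathbb E[(1-Y)\theta(X)].$$
By VC uniform convergence, $O((d+\log(1/\delta))/\xi^2)$ observations estimate all entries to within $\xi$.

It therefore suffices to find trials with rates $p^1,\dots,p^m$, and known coefficients $\lambda_i$, such that
$$\Big|\varphi(z_a(f))-\lambda_0-\sum_{i=1}^m\lambda_ip_a^i\Big|\le\alpha/2\quad\text{for every }a,\tag{4}$$
with $m$, $\sum_i|\lambda_i|$ and the payments all bounded by $\mathrm{poly}(M/\alpha)$. We then take $\xi=\alpha/(2+2\sum_i|\lambda_i|)$ and a union bound over the trials. All trials below use $f$, so they fit in one round. The resulting estimates for $\theta$ are weighted sums of its values at the observed features.

**Setting S.** We first express a hinge function through shifts of $G$. Let $h(t)=1-G(1-t)$, which vanishes for $t\le0$. Its distributional second derivative is
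$$h''=g(1)\delta_0+\zeta,\qquad\zeta(dt)=-g'(1-t)\mathbf 1_{(0,1)}(t)\,dt-g(0)\delta_1(dt).$$
For signed measures on $[0,\infty)$, the norm $\|\zeta\|_*=\int e^{-4L^2t}|\zeta|(dt)$ is submultiplicative under convolution. Here
$$\|\zeta\|_*\le\frac1{4L}+Le^{-4L^2}\le\frac1{2L}\le\frac{g(1)}2.$$
A Neumann series gives a convolution inverse $\rho$ of $h''$ with $\|\rho\|_*\le2L$. In particular, $|\rho|([0,2])\le2Le^{8L^2}$.

Since $h=t_+*h''$, we have $h*\rho=t_+$. For $z,\tau\in[-1,1]$, evaluating at $t=w(\tau-z)\le2$ gives
$$w(\tau-z)_+=\int_{[0,2]}\big[1-G(wz+1-w\tau+s)\big]\,\rho(ds).$$
The shift $1-w\tau+s$ is nonnegative, and capping it at $2$ does not change the integrand. It is thus an allowed subsidy.

Piecewise linear interpolation approximates $\varphi$ within $\alpha/16$ by a constant plus a combination of these hinges, with total coefficient size $\mathrm{poly}(M/\alpha)$. Since $G$ is $L$-Lipschitz, we can round the subsidies to a grid $\sigma_1,\dots,\sigma_m$ of polynomial size at a further error of $\alpha/16$. So there are coefficients with
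$$\sup_{|z|\le1}\Big|\varphi(z)-\lambda_0-\sum_i\lambda_iG(wz+\sigma_i)\Big|\le\alpha/8,\qquad\sum_i|\lambda_i|\le H.$$
The grid and the bound $H=\mathrm{poly}(M/\alpha)$ depend only on $M,\alpha,w,L$.

It remains to find coefficients without knowing $G$. When everyone is rejected, a subsidy $\sigma$ induces investment with probability $G(\sigma)$. Sampling on a fine grid in that round gives $\hat G$ with $\|\hat G-G\|_\infty\le\alpha/(8H)$. Choose any coefficients of total size at most $H$ that fit $\varphi$ within $\alpha/4$ when $\hat G$ replaces $G$. The coefficients above show that such a choice exists. Its true error is at most $3\alpha/8$, which proves (4).

**Setting B.** Any incentive $\iota_a=c_0+c_1\mathrm{TPR}_a+c_2\mathrm{FPR}_a$ can be offered. With $\kappa=1+|c_0|+|c_1|+|c_2|$, take
$$v(0,0)=\kappa,\quad v(1,0)=\kappa+c_0,\quad v(1,1)=\kappa+c_0+c_1-w,\quad v(0,1)=\kappa-c_2-w.$$

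Let $\ell:Z\to[-1,1]$ be affine, and let $t_i=-1+i\eta$ be a grid of $[-1,1]$. Offer $i$ has incentive $(\ell(z_a(f))-t_i)/\eta$ and payments $O(1/\eta)$. Whatever $G_a$ is, $p_a^i=0$ when $\ell(z_a(f))\le t_i$, and $p_a^i=1$ when $\ell(z_a(f))\ge t_{i+1}$. So for every Lipschitz $\psi$,
$$\Big|\psi(\ell(z_a(f)))-\psi(t_0)-\sum_i\big(\psi(t_{i+1})-\psi(t_i)\big)p_a^i\Big|\le\eta\operatorname{Lip}(\psi).$$

Extend $\varphi$ to be even and $2$-periodic in each coordinate. Its Fejér mean of order $n$ has uniform error $O(M\log n/n)$. This mean is a sum of at most $(2n+1)^2$ terms $c_j\cos(\pi j\cdot z)$, with $j\in\mathbb Z^2$, $\|j\|_\infty\le n$ and $|c_j|\le M$. Apply the preceding display to each term, with $\ell(z)=j\cdot z/(2n)$ and $\psi(t)=\cos(2\pi nt)$. Choosing $n$, and then $1/\eta$, polynomially large proves (4). ∎

### B.2 Proof of Theorem 4.1(a)

Throughout, we divide the failure probability among the calls to Lemma 4.2. Their number depends only on $W$ and $\epsilon$.

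**Additive objectives.** Let $u$ be concave and $1$-Lipschitz. Put $\eta=\epsilon/2$, and take the Moreau envelope
$$\tilde u(z)=\max_{z'\in Z}\Big\{u(z')-\frac{\|z-z'\|^2}{2\eta}\Big\}.$$
It is concave with a $(1/\eta)$-Lipschitz gradient. On $Z$ it satisfies $u\le\tilde u\le u+\eta/2$ and $\|\nabla\tilde u\|\le2/\eta$.

Since $Z$ has diameter at most $2$, Lemma A.1 applies to $\Psi(f)=\mu_f(\tilde u)$ with $\Gamma=4/\eta$ and
$$\ell_f(\theta)=\sum_an_a\big\langle\nabla\tilde u(z_a(f)),z_a(\theta)\big\rangle.$$
Lemma 4.2, applied to the coordinates of $\nabla\tilde u$, estimates $\ell_f$ uniformly within $\epsilon/8$. One weighted empirical risk minimization then maximizes it within $\xi=\epsilon/4$. After $\lceil32/\epsilon^2\rceil$ steps of (3), the error for $u$ is at most $\epsilon/2+\xi+\eta/2=\epsilon$.

**General objectives.** Let $\mathcal U$ be the set of concave $1$-Lipschitz functions on $Z$ that vanish at the origin. It is convex, and compact in the uniform norm. Write $\mu\succeq_\eta\nu$ if $\mu(u)\ge\nu(u)-\eta$ for every $u\in\mathcal U$.

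We use Strassen's theorem (1965): if $\mu(u)\ge\nu(u)$ for all continuous concave $u$ on $Z$, there are $B\sim\mu$ and $B'\sim\nu$ with $\mathbb E[B'\mid B]=B$. Continuous concave functions on $Z$ are uniform limits of Lipschitz concave ones. Hence $\mu\succeq_0\nu$ implies $W(\mu)\ge W(\nu)$.

It follows that there is $\eta>0$ for which
$$\mu\succeq_{4\eta}\nu\quad\Longrightarrow\quad W(\mu)\ge W(\nu)-\epsilon/3.\tag{5}$$
Otherwise, take counterexamples with $\eta\to0$ and pass to weakly convergent subsequences. The limits satisfy $\mu\succeq_0\nu$ and $W(\mu)\le W(\nu)-\epsilon/3$, a contradiction.

Choose an $\eta$-net $u_1,\dots,u_m$ of $\mathcal U$. Use the additive case to find a rule $f_i$ that is $\eta$-optimal for each $u_i$.

Fix $f\in\mathcal F$. For each $u\in\mathcal U$, a nearest $u_i$ gives $\mu_{f_i}(u)\ge\mu_f(u)-3\eta$. By the minimax theorem, there is a probability vector $\omega$ such that
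$$\sum_i\omega_i\mu_{f_i}(u)\ge\mu_f(u)-3\eta\quad\text{for all }u\in\mathcal U.$$
Outcomes are linear in the rule and each $u$ is concave. So the mixture $f_\omega=\sum_i\omega_if_i$ satisfies $\mu_{f_\omega}\succeq_{3\eta}\mu_f$.

Take as candidates the mixtures whose weights lie in a finite $(\eta/2)$-net of the simplex in $\ell_1$. Rounding $\omega$ to this net moves every outcome by at most $\eta$. Hence, for every $f$, some candidate $f'$ has $\mu_{f'}\succeq_{4\eta}\mu_f$. By (5), the best candidate is $\epsilon/3$-optimal.

For each candidate $f'$, use Lemma 4.2 to estimate all $\mu_{f'}(u_i)$ within $\eta$. Choose a probability measure $\hat\mu_{f'}$ that matches these estimates within $\eta$. One exists, because $\mu_{f'}$ does so. The two measures then differ by at most $4\eta$ on every $u\in\mathcal U$. Applying (5) in both directions gives $|W(\hat\mu_{f'})-W(\mu_{f'})|\le\epsilon/3$. The candidate that maximizes $W(\hat\mu_{f'})$ is therefore $\epsilon$-optimal.

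All accuracies and net sizes depend only on $W$ and $\epsilon$, which gives the resource bounds. ∎

### B.3 Proof of Theorem 4.1(b)

**A finite violation.** There is a pair with $\mathbb E[B'\mid B]=B$ and $W(\operatorname{law}B')>W(\operatorname{law}B)$. Replace $B$ by its conditional mean on the cells of a fine partition. Round $B'$ randomly, without bias, to a fine grid. Then shrink both slightly toward the center of $Z$. These operations preserve the conditional mean identity and, by continuity, the strict inequality.

We may thus assume that both variables take finitely many values, all in the interior of $Z$. Let $3\epsilon$ be the difference in $W$. In Setting S, identify $z$ with $((1+z)/2,(1-z)/2)$. In both settings, a value is now a pair $b=(b_1,b_0)$ of true and false positive rates.

**The populations.** The groups are the $k$ values $(b,b')$ of $(B,B')$, with their probabilities as proportions. Costs are uniform. Let $m=2^d$ and $\mathcal X=\{0,1\}^m$. Let $\Theta$ consist of the $m$ coordinate functions, so its VC dimension is at most $d$.

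In population $\mathcal P_0$, a member of group $(b,b')$ with label $y$ has independent coordinates of mean $b_y$. Population $\mathcal P_j$, for $1\le j\le m$, differs only in that coordinate $j$ has mean $b_y'$.

**One observation.** Under independent Bernoulli$(r)$ coordinates, put
$$I_j(f)=\mathbb E[f\mid x_j=1]-\mathbb E[f\mid x_j=0].$$
Bessel's inequality gives $r(1-r)\sum_jI_j(f)^2\le\operatorname{Var}f\le1/4$. Therefore
$$\frac1m\sum_j|I_j(f)|\le\frac1{2\sqrt{mr(1-r)}}.\tag{6}$$
Changing the mean of coordinate $j$ to $r'$ changes $\mathbb Ef$ by $(r'-r)I_j(f)$.

Let $\Delta_j(f)$ be the largest difference in any group's TPR or FPR between $\mathcal P_j$ and $\mathcal P_0$. Summing (6) over groups and labels gives
$$\frac1m\sum_j\Delta_j(f)\le\frac{\kappa}{\sqrt m}\quad\text{for every rule }f,$$
where $\kappa$ depends only on $(B,B')$. By (1), each group's investment rate differs between the two populations by at most $2(1+\Lambda)\Delta_j(f)$.

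Under $\mathcal P_0$, investment rates depend only on $b$. If the groups of $\mathcal P_j$ invested at those rates, the law of $(X,Y)$ would be exactly that of $\mathcal P_0$. This is because the feature law is affine in $b_y'$ and $\mathbb E[B'\mid B]=B$. So the actual laws of one observation are within total variation distance $2(1+\Lambda)\Delta_j(f)$.

**The whole interaction.** Couple the policy's runs on $\mathcal P_j$ and $\mathcal P_0$ until their observations first differ. With $N$ observations, they differ with probability at most
$$2(1+\Lambda)\sum_{i=1}^N\mathbb E_{\mathcal P_0}\Delta_j(f_i),$$
where $f_i$ is the rule in force at observation $i$. The average of this bound over $j$ is at most $2\kappa(1+\Lambda)N/\sqrt m$.

Write the output as $\hat f(x)=\sum_i\omega_ix_i$. On $\mathcal P_j$, its outcomes have the law of $B+\omega_j(B'-B)$, while coordinate $j$ achieves the law of $B'$. By continuity, there is $\omega_*>0$, independent of $m$, such that $\epsilon$-optimality requires $\omega_j>\omega_*$. Any output meets this condition for at most $1/\omega_*$ indices. Averaging the success probability over $j$ gives
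$$\frac12\le\frac1{\omega_*m}+\frac{2\kappa(1+\Lambda)N}{\sqrt m}.$$
For $m\ge4/\omega_*$, this yields $N\ge\sqrt m/(8\kappa(1+\Lambda))$. ∎

### B.4 Proof of Corollary 4.3

(i) Let $\beta^*=\sup_f\min_a\beta_a(f)$, $\eta=\epsilon/(4L)$ and $\alpha=\eta\gamma$. For each $\tau\in\{-1,-1+\eta,\dots\}\cap[-1,1]$, find $f_\tau$ that minimizes
$$\sum_an_a(\tau-\beta_a(f))_+$$
within $\alpha$, using the additive case of Theorem 4.1. Estimate the value of $f_\tau$ within $\alpha$ by Lemma 4.2. Output the rule for the largest $\tau$ whose estimate is at most $2\alpha$.

Every grid point $\tau\le\beta^*$ passes this test, so the chosen $\tau$ is at least $\beta^*-\eta$. Its true value is at most $3\alpha$. By Markov's inequality, all but a $\gamma$ fraction of the population has $\beta_a(\hat f)\ge\tau-3\eta\ge\beta^*-4\eta$. The claim follows because $G$ is nondecreasing and $L$-Lipschitz.

(ii) Let $\alpha=\epsilon/4$. For each $z$ in an $\alpha$-net of the square, minimize $\sum_an_a\|z_a(f)-z\|$ within $\alpha$, and estimate the resulting value within $\alpha$. Retain the points whose estimate is at most $3\alpha$. Every net point within $\alpha$ of $E$ is retained, and every retained point has true value at most $4\alpha$. Output the retained point with the largest $V$, together with its rule. ∎

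## C Proofs for Section 5

### C.1 Proof of Proposition 5.1

Use the $m=2^d$ coordinate rules. Unqualified individuals have independent Bernoulli$(r)$ coordinates. In $\mathcal P_j$, qualified individuals have the same distribution except that $x_j=1$. In $\mathcal P_0$, the two labels have the same feature distribution, so nobody invests.

Under any rule $f$, the qualification rate in $\mathcal P_j$ is at most $(1-r)|I_j(f)|$. By (6), its average over $j$ is at most $1/(2\sqrt{mr})$. This rate also bounds the total variation distance between one observation from $\mathcal P_j$ and one from $\mathcal P_0$.

Couple the runs as in Appendix B.3. On average over $j$, they differ with probability at most $N/(2\sqrt{mr})$. The rule output on $\mathcal P_0$ has average qualification rate at most $1/(2\sqrt{mr})$ on the populations $\mathcal P_j$. Adding these two bounds proves the claim. ∎

### C.2 Proof of Theorem 5.2

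We use two facts about a set $J$ of positive integers and the span $\mathcal M_J$ of $\{1\}\cup\{x^j:j\in J\}$.

- **Müntz's theorem.** If $\sum_{j\in J}1/j=\infty$, then $\mathcal M_J$ is dense in $C[0,1]$.
- **The Remez-type inequality** (Borwein and Erdélyi, 1997). If $\sum_{j\in J}1/j<\infty$, there is $c$ such that $\sup_{[0,1/2]}|p|\le c\sup_{[1/2,1]}|p|$ for every $p\in\mathcal M_J$.

Let $J=\{j:c_j\ne0\}$.

**Condition 1 implies conditions 2 and 3.** Let $\mathcal V$ be the closed span in $C[0,1]$ of the functions $z\mapsto G(swz)$, for $s\in[0,1]$. As $s\downarrow0$,
$$s^{-j}\Big(G(swz)-\sum_{i<j}c_i(swz)^i\Big)\longrightarrow c_jw^jz^j$$
uniformly in $z$. By induction, $z^j\in\mathcal V$ for all $j\in J$. By Müntz's theorem, $\mathcal V$ contains every continuous function that vanishes at $0$.

Without payments, the rules $sf$ and $s(1-f)$ induce rates $G(swz)$ and $G(-swz)$ in a group with $\beta_a(f)=z$. The first vanishes for $z\le0$ and the second for $z\ge0$. Approximating $\varphi-\varphi(0)$ separately on the two halves of $[-1,1]$ therefore gives (4).

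The functions $\varphi$ allowed in Lemma 4.2 form a compact set. So the number of trials and the total coefficient size can be bounded in terms of $G,w,M,\alpha$ alone. Each trial takes one round.

The only paid observations are those from $\bar P_1$. Their required accuracy is known in advance, and their guarantee is uniform over $\Theta$, so one initial sample serves every call. The policies in Appendices B.2 and B.4 access the population only through Lemma 4.2, and $G$ is Lipschitz on $[-w,w]$. Conditions 2 and 3 follow.

**If condition 1 fails, so do conditions 2 and 3.** The set $J'=\{1\}\cup J\cup(J+1)$ also has a convergent reciprocal sum. By the Remez-type inequality, evaluation at $1/4$ is a bounded functional on $\mathcal M_{J'}\subset C[1/2,1]$. The Hahn–Banach and Riesz theorems represent it by a signed measure $\nu=\nu^+-\nu^-$ on $[1/2,1]$.

Let $H$ be the mass of $\nu^+$, and define
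$$\nu_1=(\delta_{1/4}+\nu^-)/H,\qquad\nu_2=\nu^+/H.$$
Since $\nu$ has total mass $1$, we have $H\ge1$, and both are probability measures. They have the same moments of every order in $J'$.

For each $i\in\{1,2\}$, build a population on $\mathcal X=\{0,1,2\}$ as follows.

- Unqualified individuals always have $X=0$.
- Half of the population is one group whose qualified members have $X=2$.
- The other half consists of groups indexed by $s\sim\nu_i$. Their qualified members have $X=1$ with probability $s$ and $X=0$ otherwise.

We temporarily allow infinitely many groups. Under a rule $f$, group $s$ invests at rate $p(s)=G(ws(f(1)-f(0)))$. This is either identically zero or a uniformly convergent power series in $s$ with exponents in $J$.

The law of $(X,Y)$ depends on $\nu_i$ only through $\int p(s)\,d\nu_i$ and $\int sp(s)\,d\nu_i$. Under a full subsidy it depends only on $\int s\,d\nu_i$. All these integrals agree for $i=1,2$. So a single-lottery policy has the same output distribution on both populations.

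Take $\Theta=\{\mathbf 1_{\{1\}},\mathbf 1_{\{2\}}\}$. The output $t\mathbf 1_{\{1\}}+(1-t)\mathbf 1_{\{2\}}$ gives outcome $st$ to group $s$ and outcome $1-t$ to the remaining half. Put $\gamma_0=1/(2H)\le1/2$.

- If $t<3/4$, then under $\nu_1$ a fraction $\gamma_0$ has outcome below $3/16$. Choosing $t=4/5$ would give everyone at least $1/5$.
- If $t\ge3/4$, then under $\nu_2$ half the population has outcome at most $1/4$. Choosing $t=2/3$ would give everyone at least $1/3$.

Thus, on one of the two populations, the corresponding failure has probability at least $1/2$.

To obtain finitely many groups, round $s$ to a fine grid containing $1/4$, $1/2$ and $1$. Both comparisons remain valid. The law of each observation changes arbitrarily little, uniformly over rules. Any policy with a finite bound on its observations therefore fails with probability at least $1/3$ on some finite population.

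The function $G$ is analytic, nondecreasing and nonconstant on $[0,w]$, so it is strictly increasing there. Hence condition 3 fails for $\delta=1/4$, $\gamma<\gamma_0$ and sufficiently small $\epsilon$.

The same comparisons show that condition 2 fails for the mean of the lowest $\gamma_0$ fraction of outcomes,
$$W(\mu)=\max_{\tau\in[-1,1]}\Big\{\tau-\gamma_0^{-1}\int(\tau-z)_+\,d\mu(z)\Big\}.$$
This objective is weakly continuous, and it is inequality averse by Jensen's inequality. ∎
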